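# Global Solution of Low-Width Separable Systems of Non-Linear Equations in Polynomial Mean Time per Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of finding all solutions of a separable system $\varphi(x)-Hx=s$ in an $n$-dimensional box is studied. The functions $\varphi_i(x_i)$ are smooth and quantitatively non-affine. The matrix $H$ is symmetric of bounded rank-width, or has bounded rank. Only $s$ is random, with Gaussian noise of size $\sigma$. An interval method is given which isolates and verifies every solution. Its expected time is a polynomial in $n$, $1/\sigma$ and a bound on the data, multiplied by one plus the expected number of solutions. The number of solutions can be estimated in polynomial time, with a mean error that is small relative to this last factor. The main step is a proof that, for every symmetric $H$, linear interval enclosures are free of clustering in the mean at a mesh only polynomially small in $n$. Extensions to randomly perturbed non-separable systems are given. For symmetric $H$, the growth of the exponent with the width is optimal under the randomized exponential time hypothesis.

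## 1. Introduction

Let $X^0=[0,1]^n$, $n\ge2$, and let $f:X^0\to\mathbb R^n$ be continuously differentiable with Jacobian $J$. We use the maximum norm and the induced matrix norm. An integer $L\ge2$ is assumed known such that

$$\|f(x)\|\le L,\qquad \|J(x)\|\le L,\qquad \|J(x)-J(y)\|\le L\|x-y\|. \tag{1.1}$$

We consider the global solution problem in the following verified form.

THE GS PROBLEM. *Given $f$ and $s$, cover all solutions of*

$$f(x)=s,\qquad x\in X^0 \tag{1.2}$$

*by boxes with disjoint interiors, so that each box contains exactly one solution and this solution lies in its interior.*

The number of solutions is denoted by $N(s)$.

Kolev [10] identified the growth of the cost with $n$ as the chief weakness of interval methods. He passed to separable form and used linear enclosures with a real matrix and an interval right-hand side. He observed a large gain and no clustering of boxes around solutions. As further tools he proposed sparsity, constraint propagation and linear programming (LP). The LP test of Yamamura, Kawata and Tokue [20] has since been developed far enough to solve circuit equations with thousands of unknowns [21]. These successes are experimental. A guarantee polynomial in $n$ meets three obstacles.

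1. There may be exponentially many solutions, so cost must be measured per solution. Even then the worst case is NP-hard for coupling of rank one (Section 4).
2. The coarse levels of a subdivision contain exponentially many boxes. For sparse systems, dynamic programming avoids these levels, but it yields only points with small residual [4]. Such a point need not be near a solution.
3. Analyses of clustering [7], [14], [17] and of subdivision [19] use constants attached to the individual solutions. Among exponentially many solutions some may be very ill-conditioned. Moreover, a constant loss in each coordinate becomes an exponential loss overall.

In this paper these obstacles are overcome for systems of the form used in the experiments of [10],

$$f(x)=\varphi(x)-Hx,\qquad \varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n)), \tag{1.3}$$

under the following assumptions.

(A1) The bounds (1.1) hold, $H$ is rational, $\|H\|\le L$, and $|\varphi_i'|\le L$.

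(A2) Each $\varphi_i$ is of class $C^d$, $d\ge2$. On every subinterval of length at most $1/L$, one of $\varphi_i'',\dots,\varphi_i^{(d)}$ has modulus at least $1/L$ throughout.

By compactness, any finite collection of non-affine functions analytic on $[0,1]$ satisfies (A2) for some $d$ and $L$.

A rooted binary tree with leaves $1,\dots,n$ has *width* at most $w$ for $H$ if, for the set $U$ of leaves below any node, the blocks $H[U,U^c]$ and $H[U^c,U]$ have rank at most $w$. This is rank-width [12] over the reals, and we take $w\ge1$. Such a tree exists when $H$ is diagonal plus rank $w$, when its half-bandwidth is $w$, and when its graph has treewidth below $w$. In circuit theory, symmetry of $H$ expresses reciprocity.

THEOREM 1.1. *Assume (A1) and (A2). Let $s$ be Gaussian with arbitrary mean and covariance $\sigma^2I$, and let $0<\sigma,\theta\le1$. In a) and b), suppose either that $H$ is symmetric and a tree of width $w$ is given, or that $\operatorname{rank}H\le w$. Put $\omega=w$ in the first case and $\omega=w^2$ in the second.*

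a) *A deterministic method stops with probability one and solves the GS problem whenever it stops. Its expected time is at most*
$$(dnL/\sigma)^{O(d\omega)}\,(1+\mathbb EN).$$

b) *A randomized method computes, in time $(dnL/(\sigma\theta))^{O(d\omega)}$, a number $\hat N$ with $\mathbb E|\hat N-N|\le\theta(1+\mathbb EN)$.*

c) *Let $H$ be symmetric, of any width. Take a dyadic grid of mesh $h\le(\sigma\theta/(dnL))^{cd}$, where $c$ is an absolute constant. The expected number of its boxes that Procedure 1 below neither excludes nor accepts is at most $\theta(1+\mathbb EN)$.*

Time means bit operations, and a factor polynomial in the length of the input is omitted. We assume that $s$, and the values of the given functions and their first derivatives at rational points, are available to $b$ digits in time polynomial in $b$ and the input length. Right-hand sides with $\|s\|>2L$ are rejected at once.

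To the author's knowledge, no bound polynomial in $n$ per solution was known for these systems, even for rank one. Probabilistic analyses of grid and subdivision methods [5], [6] lead to costs exponential in $n$. The sparse method of [2] does not guarantee that all solutions are found. The preprint [23] estimates solution counts from the area formula by replica-exchange Monte Carlo.

Several ideas are borrowed. The model is that of smoothed analysis [16]. The passage from a pseudo-polynomial algorithm to an exact one under perturbation has a precedent in discrete optimization [3]. Discretizing partial sums along a tree follows [4], and bounding a number of boxes by an integral resembles the continuous amortization used in [5]. The new step compares two volumes. One is the volume of the right-hand sides for which a box survives, which is bounded by a sum over *all* minors of $J$. The other is the integral of $|\det J|$, which counts solutions. Separability and symmetry make them nearly equal, with no assumption on conditioning.

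Section 2 gives the method and proves Theorem 1.1. Section 3 treats non-separable systems. Section 4 examines the hypotheses, and Section 5 concludes.

## 2. Systems in Separable Form

### 2.1. The Method

Sections 2.1 and 2.2 do not use the form (1.3). Put $Q=[-1,1]^n$. A *cell* of width $h=2^{-k}$ is a closed box of the uniform grid of mesh $h$ in $X^0$. Its *children* are the $2^n$ cells of width $h/2$ inside it.

PROCEDURE 1. Let $X$ be a cell with centre $c$ and width $h$. Compute a matrix $A$, independent of $s$, and a vector $g$ such that

$$\|A-J(c)\|\le Lh/2,\qquad \|g-(f(c)-s)\|\le Lh^2/8.$$

Dyadic entries with $O(\log(nL/h))$ digits suffice. By (1.1) and Taylor's formula, for $x\in X$,

$$\|J(x)-A\|\le Lh,\qquad f(x)-s\in A(x-c)+B,\quad B=g+\tfrac12Lh^2Q. \tag{2.1}$$

Hence the polyhedron

$$P(X)=\{x\in X:\ 0\in A(x-c)+B\}$$

contains all solutions in $X$, and each of its points satisfies $\|f(x)-s\|\le Lh^2$. The cell is *excluded* if $P(X)$ is empty. It is *accepted* if $A$ is non-singular and

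$$q:=Lh\|A^{-1}\|\le\tfrac12,\qquad \|A^{-1}g\|<(1-q)h/2. \tag{2.2}$$

An accepted cell contains exactly one solution, and this solution is interior. Indeed, by (2.1) and (2.2), the map $x\mapsto x-A^{-1}(f(x)-s)$ sends $X$ into its interior and has Lipschitz constant at most $q$. This is the argument of the Krawczyk–Moore test [11]. Iterating the map gives $b$ digits of the solution at a cost polynomial in $b$.

PROCEDURE 2. This procedure lists the children of $X$ that meet $P(X)$. Bisect $X$ in the first coordinate and keep the halves that meet $P(X)$. Bisect the kept boxes in the second coordinate, and so on, always testing against the same $P(X)$. Every kept box contains a child that is kept at the end. So $\nu$ children are found with at most $1+2n\nu$ LP feasibility tests.

Two sets of right-hand sides are attached to a cell:

$$F(X)=f(X)+4Lh^2Q,\qquad G(X)=\{s:\ \|A^{-1}(f(c)-s)\|<(1-2q)h/2\}.$$

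We put $G(X)=\emptyset$ if $A$ is singular or $q>1/2$. These sets have the following properties.

- If $X$ is not excluded, or is listed by Procedure 2 applied to its parent, then $s\in F(X)$.
- If $s\in G(X)$, then $\|A^{-1}g\|<(1-2q)h/2+qh/8$, so $X$ is accepted. In particular, $G(X)\subset f(X)\subset F(X)$.

A family of cells of width $h$ is *admissible* if it includes every such cell containing a solution, and $s\in F(X)$ for each member $X$.

ALGORITHM A.

Step 0. Put an admissible family of cells of width $h_0$ into a list. The family is constructed in Section 2.4, and $h_0$ is chosen in Section 2.5.

Step 1. If the list is empty, stop. Otherwise remove a cell and apply Procedure 1. Output the cell if it is accepted. If it is neither accepted nor excluded, append the children found by Procedure 2. Repeat Step 1.

No solution is lost, and the accepted cells have disjoint interiors. Thus the algorithm solves the GS problem whenever it stops.

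### 2.2. Absence of Clustering

Let $N_C(s)$ be the number of solutions in a Borel set $C$. The area formula [8] gives

$$\mu(C):=\int_C|\det J(x)|\,dx=\int_{\mathbb R^n}N_C(s)\,ds,\qquad \mu(X^0)\le L^n. \tag{2.3}$$

For a matrix $M$ with singular values $\sigma_1,\dots,\sigma_n$ and for $\eta>0$, put

$$\Delta_\eta(M)=\prod_i(\sigma_i^2+\eta^2)^{1/2},\qquad D_\eta(C)=\int_C\Delta_\eta(J(x))\,dx.$$

The Cauchy–Binet formula, applied to $[M,\eta I]$, yields

$$\Delta_\eta(M)^2=\sum_{|U|=|V|}\eta^{2(n-|U|)}\,(\det M[U,V])^2, \tag{2.4}$$

where the empty minor equals 1.

LEMMA 2.1. *Let $0<\varepsilon\le1/10$ and $\eta=n^{3/2}Lh/\varepsilon$. Let $C$ be a cell of width at least $h$, and let $X$ range over the cells of width $h$ in $C$. Then*

$$\sum_X\operatorname{vol}F(X)\le e^{9\varepsilon}D_\eta(C), \tag{2.5a}$$

$$\mu(C)-\sum_X\operatorname{vol}G(X)\le6\varepsilon\mu(C)+\tfrac52\big(D_\eta(C)-\mu(C)\big). \tag{2.5b}$$

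*Proof.* Fix any $x\in X$, and put $M=J(x)$ and $\tau=9Lh$. The Taylor remainder at $x$ is at most $Lh^2/2$ on $X$. So $F(X)$ lies in a translate of the zonotope $\frac h2(MQ+\tau Q)$. The volume of this zonotope is $h^n$ times the sum of the absolute maximal minors of $[M,\tau I]$, see [15]. By the Cauchy–Schwarz inequality and (2.4),

$$\begin{aligned}\operatorname{vol}F(X)&\le h^n\sum_{|U|=|V|}\tau^{n-|U|}|\det M[U,V]|\\ &\le h^n\Delta_\eta(M)\Big(\sum_k\tbinom nk^2(\tau/\eta)^{2k}\Big)^{1/2}\le h^n\Delta_\eta(M)(1+\tau/\eta)^n.\end{aligned}$$

Here $n\tau/\eta\le9\varepsilon$. Averaging over $x\in X$ and summing over $X$ gives (2.5a).

For (2.5b) we distinguish two kinds of cells.

*Case A.* The matrix $A$ is non-singular and $\|A^{-1}\|\le2\sqrt n/\eta$. Then $q\le2\varepsilon/n$. Since $\|A^{-1}J(x)\|\le1+q$ on $X$, we have $\mu(X)\le(1+q)^nh^n|\det A|$. Therefore

$$\operatorname{vol}G(X)=(1-2q)^nh^n|\det A|\ge(1-3q)^n\mu(X)\ge(1-6\varepsilon)\mu(X).$$

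*Case B.* Otherwise there is $v$ with $\|v\|=1$ and $\|Av\|\le\eta/(2\sqrt n)$. Also $Lh\le\eta/(2\sqrt n)$. By (2.1), $\|J(x)v\|_2\le\eta\le\eta\|v\|_2$ for every $x\in X$. Thus $J(x)$ has a singular value at most $\eta$, and $\Delta_\eta(J(x))\ge\sqrt2\,|\det J(x)|$. It follows that

$$\mu(X)\le\tfrac52\big(D_\eta(X)-\mu(X)\big).$$

Since $D_\eta(X)\ge\mu(X)$ for all cells, summation gives (2.5b). □

Let $\ell\le1$ be a power of $1/2$ and let $\gamma\ge1$. We call $f$ *$(\ell,\gamma)$-regular* if

$$D_\eta(C)\le e^{\gamma\eta}\mu(C) \tag{2.6}$$

for all $\eta>0$ and all cells $C$ of width $\ell$. The Jacobian of a regular system may be singular at many points.

Let $M_h^+(s)$ and $M_h^-(s)$ count the cells of width $h$ with $s\in F(X)$ and with $s\in G(X)$, respectively. Then $M_h^-\le\min(M_h^+,N)$. At most $M_h^+-M_h^-$ cells are neither excluded nor accepted. Put $\delta=8L\ell$, and let $S^\delta$ be the set of points at distance at most $\delta$ from $S$.

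THEOREM 2.1. *Let $f$ be $(\ell,\gamma)$-regular. Suppose that $h\le\ell$ and $\varepsilon:=(n^{3/2}\gamma Lh)^{1/2}\le1/10$. Then, for every Borel set $S\subset\mathbb R^n$,*

$$\int_S(M_h^+-M_h^-)\le27\varepsilon\int_{S^\delta}N,\qquad \int_S(N-M_h^-)\le9\varepsilon\int_{S^\delta}N. \tag{2.7}$$

*Proof.* In Lemma 2.1 we now have $\gamma\eta=\varepsilon$. Also $e^{10\varepsilon}\le1+18\varepsilon$ and $\frac52(e^\varepsilon-1)\le3\varepsilon$. So, for each cell $C$ of width $\ell$,

$$\sum_{X\subset C}\operatorname{vol}F(X)\le(1+18\varepsilon)\mu(C),\qquad \sum_{X\subset C}\operatorname{vol}G(X)\ge(1-9\varepsilon)\mu(C).$$

The functions

$$\sum_{X\subset C}\big(1_{F(X)}-1_{G(X)}\big),\qquad N_C-\sum_{X\subset C}1_{G(X)}$$

are non-negative, and their integrals are at most $27\varepsilon\mu(C)$ and $9\varepsilon\mu(C)$. Their sums over $C$ dominate the two integrands on the left in (2.7).

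Call $C$ *relevant* if $f(C)+4L\ell Q$ meets $S$. For other cells both functions vanish on $S$. For a relevant cell $f(C)\subset S^\delta$, because $f(C)$ has diameter at most $L\ell$. Applying (2.3) to the union of the relevant cells bounds the sum of their $\mu(C)$ by $\int_{S^\delta}N$. □

*Remark.* For (1.3), the secant enclosures of [10] have width at most $Lh^2/4$. So $M_h^+$ also bounds the number of cells surviving the LP test with those enclosures.

### 2.3. Regularity of Separable Systems

A bounded random variable $\xi$ has *spread* $\kappa\in(0,1]$ if $\mathbb E|\xi-a|\ge\kappa$ for all real $a$. Let $p$ be a real polynomial, affine in each of several independent variables $\xi_i$ of spread $\kappa$. Conditioning on all variables but $\xi_i$ gives $\mathbb E|p|\ge\kappa\,\mathbb E|\partial_ip|$. By iteration, for each set $\alpha$ of indices,

$$\mathbb E|\partial_\alpha p|\le\kappa^{-|\alpha|}\,\mathbb E|p|. \tag{2.8}$$

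Part a) of the next lemma is a determinant analogue of Wegner's estimate [18], which also averages over one diagonal entry at a time.

LEMMA 2.2. *Let $\xi_1,\dots,\xi_n$ be independent with spread $\kappa$, and let $M=\operatorname{diag}(\xi)-H$. Then $\mathbb E\Delta_\eta(M)\le e^{\gamma\eta}\,\mathbb E|\det M|$ for all $\eta>0$, where:*

a) *$\gamma=n/\kappa$ if $H$ is symmetric;*

b) *$\gamma=(2nL/\kappa)^{4w}$ if $\operatorname{rank}H\le w$, $\|H\|\le L$ and $|\xi_i|\le L$.*

*Proof.* Put $p(\xi)=\det M$. If $M$ is symmetric, its eigenvalues are real, so

$$\Delta_\eta(M)=|\det(M+\mathrm i\eta I)|\le\sum_\alpha\eta^{|\alpha|}|\partial_\alpha p|.$$

By (2.8), the mean is at most $(1+\eta/\kappa)^n\,\mathbb E|p|$. This proves a).

For b), let $Z_i=1-\xi_i\partial_i$ be the operation of setting $\xi_i=0$. By (2.8), it multiplies the mean modulus by at most $2L/\kappa$. Setting more than $w$ variables to zero annihilates $p$, since any $w+1$ rows of $H$ are dependent. There are at most $(n+1)^w$ sets of at most $w$ indices. Expanding the identity $\prod_i(1-Z_i)p=\xi_1\cdots\xi_n$ therefore gives

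$$\pi:=\prod_i\mathbb E|\xi_i|\le(n+1)^w(2L/\kappa)^w\,\mathbb E|p|.$$

A minor $\det M[U,V]$ of order $n-k$ is a sum over $\alpha\subset U\cap V$ of the terms

$$\pm\det H[U\setminus\alpha,V\setminus\alpha]\prod_{i\in\alpha}\xi_i.$$

Only terms with $|U\setminus\alpha|\le w$ can be non-zero, and there are at most $(n+1)^w$ of them. Since $\mathbb E|\xi_i|\ge\kappa$, each has mean modulus at most $L^w\kappa^{-k-w}\pi$. Hence

$$\mathbb E|\det M[U,V]|\le\Lambda\kappa^{-k}\,\mathbb E|p|,\qquad \Lambda=\big(2(n+1)^2L^2/\kappa^2\big)^w.$$

By (2.4) and $\binom nk^2\le n^{2k}/k!$,

$$\mathbb E\Delta_\eta(M)\le\Big(1+\Lambda\sum_{k\ge1}\tbinom nk^2(\eta/\kappa)^k\Big)\mathbb E|p|\le e^{n^2\Lambda\eta/\kappa}\,\mathbb E|p|. \tag{2.9}$$

Finally, $n^2\Lambda/\kappa\le(2nL/\kappa)^{4w}$. □

THEOREM 2.2. *Assume (A1) and (A2), and let $H$ be symmetric or of rank at most $w$. If $\ell\le1/L$, then (1.3) is $(\ell,\gamma)$-regular, with $\gamma$ given by Lemma 2.2 for $\kappa=L^{-1}(\ell/(2d))^d$.*

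*Proof.* Let $x$ be uniform in a cell of width $\ell$. Then $J(x)=\operatorname{diag}(\xi)-H$, and by separability the variables $\xi_i=\varphi_i'(x_i)$ are independent. It remains to bound their spread.

On the $i$-th side of the cell, $|\varphi_i^{(k)}|\ge1/L$ for some $2\le k\le d$. So the difference of order $k-1$ and step $\ell/k$ of $\varphi_i'-a$ has modulus at least $(\ell/k)^{k-1}/L$. Its coefficients have modulus at most $2^k$. Integrating over the first of $k$ equal parts of the side gives

$$2^k\int|\varphi_i'-a|\ge(\ell/k)^k/L,$$

where the integral is over the whole side. As $\ell\le1$, it follows that $\mathbb E|\xi_i-a|\ge\kappa$. □

### 2.4. The Initial List

A *tree of tables* is a tree with an explicitly listed finite relation at each node, such that the nodes using any one variable form a subtree. Among the variables are the sides $X_1,\dots,X_n$ of a cell. The tree *describes* those cells that extend to an assignment satisfying all relations. Two known results will be used.

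(T1) Satisfiability is decided by one pass from the leaves to the root, in time polynomial in the total size [22]. By fixing $X_1,X_2,\dots$ in turn and abandoning unsatisfiable choices, the described cells of width $h$ are listed with at most $n/h$ further passes per cell.

(T2) The number of described cells can be approximated within a factor $1\pm\theta$, with probability at least $3/4$, in time polynomial in the total size and $1/\theta$. This is [1, Theorem 3.2] for acyclic conjunctive queries.

We say that $f$ *has tables of exponent $w$* if, for every $h$ and $s$, a tree of tables describing an admissible family of width $h$ can be built in time $(nL/h)^{O(w)}$.

LEMMA 2.3. *Under (A1), if a tree of width $w$ for $H$ is given, then (1.3) has tables of exponent $w$.*

*Proof.* We may assume $w\le n$. Let $\Pi_v$ be the coordinate projection onto the leaves below a node $v$. Introduce the auxiliary vectors

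$$y_v(x)=(I-\Pi_v)H\Pi_vx,\qquad z_v(x)=\Pi_vH(I-\Pi_v)x.$$

They have norm at most $L$ and lie in known subspaces of dimension at most $w$. At the root both subspaces are zero. At a node $v$ with children $a,b$,

$$y_v=(I-\Pi_v)(y_a+y_b),\qquad z_a=\Pi_a(z_v+y_b),\qquad z_b=\Pi_b(z_v+y_a). \tag{2.10}$$

At leaf $i$, the definition of $y_i$ and the $i$-th equation read

$$y_i=(I-\Pi_i)He_ix_i,\qquad \varphi_i(x_i)-H_{ii}x_i-e_i^Tz_i=s_i. \tag{2.11}$$

Put $t=Lh^2/(2n)$. For each subspace, take a basis matrix and find by exhaustive search a maximal square submatrix of largest absolute determinant. By Cramer's rule there is a basis which equals the identity in those rows and has all entries in $[-1,1]$. Allow as coefficients the multiples of $t/w$ in $[-L,L]$. This gives a net of $(n/h)^{O(w)}$ vectors, within distance $t$ of every vector of norm at most $L$ in the subspace.

Let $y_v,z_v$ range over these nets. Let $x_i$ range over the multiples of $t/L$ in $[0,1]$, which include all cell end-points. The table at an inner node lists the tuples satisfying (2.10) within $3t$. The table at leaf $i$ lists the tuples $(X_i,x_i,y_i,z_i)$ with $x_i\in X_i$ that satisfy (2.11) within $3t$, where $\varphi_i(x_i)-s_i$ is computed with error at most $t$. The construction takes the stated time.

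Suppose that a cell contains a solution. Round the solution within the cell, and round its auxiliary vectors to the nets. Each relation incurs at most three errors of size $t$. So the cell is described.

Conversely, take any satisfying assignment. By induction from the leaves, $\|y_v-y_v(x)\|$ is at most $3t$ times the number of nodes in the subtree of $v$. Now follow (2.10) from the root to leaf $i$. The sibling subtrees along this path are disjoint, so $\|z_i-z_i(x)\|\le3t(2n-2)$. Hence

$$|f_i(x)-s_i|\le4t+3t(2n-2)\le3Lh^2,$$

and $s\in F(X)$. □

### 2.5. Computational Cost

Let $h_0$ be the largest power of $1/2$ with $h_0\le\ell$ and $n^{3/2}\gamma Lh_0\le1/100$. Let $W(s)$ be the number of cells processed in Step 1, and let $T(s)$ be the total time of Algorithm A.

THEOREM 2.3. *Let $f$ be $(\ell,\gamma)$-regular and have tables of exponent $w$. Then Algorithm A stops for almost every $s$. For every Borel set $S$,*

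$$\int_SW\le14\int_{S^\delta}N,\qquad \int_ST\le(nL\gamma/\ell)^{O(w)}\Big(\operatorname{vol}S+\int_{S^\delta}N\Big). \tag{2.12}$$

*Moreover, for $0<\theta\le1$, a randomized method running in time $(nL\gamma/(\ell\theta))^{O(w)}$ returns $\hat N(s)$ with*

$$\int_S\mathbb E|\hat N-N|\le\theta\int_{S^\delta}N. \tag{2.13}$$

*Proof.* Let $W_j$ count the processed cells of width $h_j=2^{-j}h_0$. All of them satisfy $s\in F(X)$. Thus $W_0\le N+(M_{h_0}^+-M_{h_0}^-)$.

For $j\ge1$, at most $M_{h_j}^+-M_{h_j}^-$ of these cells are not accepted. The solution in an accepted one is interior to its parent, and the parent was not accepted. That solution is therefore not counted by $M_{h_{j-1}}^-$. Hence

$$W_j\le(M_{h_j}^+-M_{h_j}^-)+(N-M_{h_{j-1}}^-).$$

Theorem 2.1 applies at level $j$ with $\varepsilon\le2^{-j/2}/10$. Since $27+9\sqrt2<40$,

$$\int_SW_j\le4\cdot2^{-j/2}\int_{S^\delta}N,\qquad j\ge0. \tag{2.14}$$

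Summation gives the first bound in (2.12). Taking $S=\mathbb R^n$ and using (2.3) shows that $W$ is finite almost everywhere.

By (T1), Step 0 costs $(nL/h_0)^{O(w)}(1+W_0)$. In Step 1, charge $2n$ LP tests of Procedure 2 to each child found. Rational LP and matrix inversion take polynomial time. So a cell of level $j$ costs $(n+j+\log(L/h_0))^{O(1)}$. This is summable against (2.14), which proves the second bound.

For counting, put $\theta'=\theta/5$. Take the largest $h\le\ell$ with $36\varepsilon\le\theta'$ in Theorem 2.1. Let $K(s)$ be the number of cells described by the tables. Then $M_h^-\le K\le M_h^+$, so (2.7) gives

$$\int_S|K-N|\le\theta'\int_{S^\delta}N.$$

If $K=0$, which (T1) decides, return 0. Otherwise apply (T2) with accuracy $\theta'$. Take a median of independent runs to reduce the failure probability to $\theta'h^n$, and truncate the result to $[0,h^{-n}]$. Then $\mathbb E|\hat N-K|\le\theta'K+\theta'\le2\theta'K$. Since $\int_SK\le2\int_{S^\delta}N$, (2.13) follows. □

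*Proof of Theorem 1.1.* Let $\rho$ be the Gaussian density, with mean $\bar s$. Put $\lambda=1+\sqrt{2n\ln(L/\sigma)}$. Choose the largest $\ell$ for which $\delta=8L\ell\le\sigma/(\lambda\sqrt n)$, and define

$$\rho^*(s)=\max\{\rho(s'):\ \|s'-s\|\le\delta\}.$$

In this maximum $\|s'-s\|_2\le\sigma/\lambda$. If $\|s-\bar s\|_2\le\lambda\sigma$, then $\rho^*(s)\le e\rho(s)$. Otherwise $\rho^*(s)\le\sigma^{-n}e^{-(\lambda-1)^2/2}=L^{-n}$. By (2.3),

$$\int N\rho^*\le e\,\mathbb EN+1. \tag{2.15}$$

Theorem 2.2 gives regularity. Here $\gamma=(dnL/\sigma)^{O(d)}$ for symmetric $H$, and $\gamma=(dnL/\sigma)^{O(dw)}$ for rank $w$. In the latter case every tree has width at most $w$. For a) and b), Lemma 2.3 supplies the tables.

If $S=\{\rho\ge u\}$ with $u>0$, then $S^\delta=\{\rho^*\ge u\}$. Integrate (2.12), (2.13) and (2.7) over $u$. The left sides become expectations, $\operatorname{vol}S$ becomes 1, and $\int_{S^\delta}N$ becomes $\int N\rho^*$. Now (2.15) gives a), b) and c), after dividing $\theta$ by a constant. □

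### 2.6. An Example

The test system of [10] is the case $n=10$ of

$$2.5x_i^3-10.5x_i^2+11.8x_i+\sum_{j=1}^nx_j=s_i,\qquad x\in[-1,4]^n.$$

After rescaling the box, $H$ is symmetric of rank one, $d=3$ and $L=O(n)$. For any nominal right-hand side with Gaussian noise of size $\sigma$, all solutions are therefore verified in expected time $(n/\sigma)^{O(1)}(1+\mathbb EN)$. By (2.12) and (2.15), Step 1 processes at most $14+39\,\mathbb EN$ cells on average, in every dimension. The same conclusions hold after adding a symmetric band coupling with fixed bandwidth and polynomially bounded entries.

## 3. Systems in General Form

Without separability, the position in a cell no longer supplies independent diagonal entries. A small random linear term can supply them. Consider

$$f(x)+Rx=s, \tag{3.1}$$

where $\|R\|\le\ell$, and increase $L$ by one so that (1.1) holds for every $R$.

We say that $f$ has a *decomposition with bags of size $w$* if $f=\sum_vf^v$ is given as follows. The index $v$ ranges over a rooted binary tree with $O(n)$ nodes. Each $f^v$ is bounded by $L$, depends only on the variables in a set $U_v$ of at most $w$ indices, and has non-zero components only in $U_v$. The nodes whose sets contain a given index form a non-empty subtree. Gradients of sums of local potentials on graphs of bounded treewidth are of this kind.

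THEOREM 3.1. *Let $f$ satisfy (1.1). Suppose that one of the following holds.*

a) *The Jacobian is symmetric, $R$ is diagonal with independent entries uniform in $[-\ell,\ell]$, and $\gamma=2n/\ell$.*

b) *The Jacobian is arbitrary, all entries of $R$ are independent and uniform in $[-\ell/n,\ell/n]$, and $\gamma=2n^3/\ell$.*

*Then, for $h$ as in Theorem 2.1, the bounds (2.7) hold for (3.1) after averaging both sides over $R$. In case a), if $f$ has a decomposition with bags of size $w$, the conclusions of Theorem 2.3 hold in the same averaged sense.*

*Proof.* Fix $x$. In case a), apply Lemma 2.2a) with $H=-J(x)$ and $\kappa=\ell/2$. In case b), each minor of order $n-k$ is, up to sign, a derivative of the determinant with respect to $k$ distinct entries. So (2.8) gives (2.9) with $\Lambda=1$ and $\kappa=\ell/(2n)$. Integration over $x$ yields, in both cases,

$$\mathbb ED_\eta(C)\le e^{\gamma\eta}\,\mathbb E\mu(C).$$

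The inequalities (2.5) hold for each $R$ and can be averaged. Call $C$ relevant if it is relevant for some value of $R$. Changing $R$ moves the values of (3.1) by at most $2\ell$. Since $5L\ell+2\ell\le\delta$, the image of a relevant cell lies in $S^\delta$ for every $R$. The proof of Theorem 2.1 now gives the averaged form of (2.7).

It remains to construct tables in case a). Add $R_{ii}x_ie_i$ to one term $f^v$ with $i\in U_v$. Let $\nu$ be the number of nodes and put $t=Lh^2/(2\nu)$. Let $x_i\in X_i$ range over multiples of $t/L$. Let $\tilde f^v$ and $\tilde s$ approximate $f^v$ and $s$ within $t$ by multiples of $t$. The table at $v$ imposes

$$y_{v,i}=\tilde f_i^v(x)+\sum_ay_{a,i},\qquad i\in U_v,$$

where $a$ ranges over the children of $v$ with $i\in U_a$. At the highest node containing $i$, it also imposes $|y_{v,i}-\tilde s_i|\le3\nu t$.

Each table has $O(w)$ variables, each with $(n/h)^{O(1)}$ values. A solution rounded within its cell gives a discrepancy of at most $(\nu+2)t$, so it satisfies the tables. Any satisfying assignment has residual at most $(4\nu+1)t\le4Lh^2$. The described family is therefore admissible. The proof of Theorem 2.3 uses (2.7) linearly, so it can be averaged as well. □

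## 4. The Role of the Hypotheses

### 4.1. A Fixed Right-Hand Side

Take a subset sum instance $a^Tx=b$, $x\in\{0,1\}^n$, with positive weights normalized by $\sum a_i=1$. Consider

$$\pm x_i(1-x_i)+a_i(a^Tx-b)=0,\qquad x\in X^0,$$

with the minus sign for $i=1$ only. The first two equations force $a^Tx=b$, and then every $x_i$ is 0 or 1. This system satisfies (A1) and (A2) with $L=d=2$, and $H=-aa^T$. Unless P = NP, a polynomial multiple of $1+N(s)$ therefore cannot bound the time for every $s$.

### 4.2. Non-Symmetric Coupling

Let $f_i=x_i^2/2-x_{i-1}$, with $x_0=0$. The width is one, (A1) and (A2) hold with $L=d=2$, and $\int N=2^{-n}$.

Use the tight secant enclosures of [10], whose intervals have width $h^2/8$. The right-hand sides for which a cell survives the LP test form a zonotope. Its generators include $(h^2/8)e_1$ and $h$ times the first $n-1$ columns of the slope matrix. These have absolute determinant $h^{n+1}/8$. So the integrated number of surviving cells is at least

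$$h/8=(2^nh/8)\int N.$$

Without symmetry, clustering can thus be exponential at every polynomially small mesh, even for width one.

### 4.3. The Exponent

The randomized exponential time hypothesis asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $m$ variables in time $O(2^{cm})$. By sparsification [9] and the linear reduction of [13], the same then holds for systems of at most $m$ equations $z_i+z_j+z_k=1$ in $m$ binary unknowns.

THEOREM 4.1. *Under this hypothesis, no family of methods, one for each $w$, achieves Theorem 1.1a) for symmetric $H$ and $d=2$ with expected time $C_w(nL/\sigma)^{a(w)}(1+\mathbb EN)$, where $a(w)=o(w)$.*

*Proof.* Fix $r$. Divide the binary equations into $r$ nearly equal groups, and add the equations in each group with weights $1,4,4^2,\dots$. This gives an equivalent system $\Gamma z=b$ with $r$ rows. The entries of $\Gamma$ are non-negative integers with sum $\Sigma=O(m4^{m/r})$. Put $L=192\Sigma^2$ and $n=m+r$. On $[0,1]^n$ consider

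$$\begin{aligned}(x_i-\tfrac14)(x_i-\tfrac34)-\tfrac2L(\Gamma^Ty)_i&=s_i,&&i\le m,\\ \tfrac1L\big[y_k^2-\tfrac12+b_k-\big(\Gamma(2x-\tfrac12\mathbf 1)\big)_k\big]&=s_{m+k},&&k\le r.\end{aligned}$$

Here $H$ is symmetric of rank at most $2r$, and (A1) and (A2) hold with $d=2$.

Suppose that $\|s\|\le1/(8L)$, and put $\beta=12\Sigma/L=1/(16\Sigma)$. At a solution, $|(x_i-\frac14)(x_i-\frac34)|\le3\Sigma/L$. Hence $|x_i-\frac14-\frac12z_i|\le\beta$ for some binary $z$. The remaining equations give

$$|b_k-(\Gamma z)_k|\le\tfrac12+2\beta\Sigma+\tfrac18<1,$$

so $\Gamma z=b$.

Conversely, let $\Gamma z=b$, and take the box $|x_i-\frac14-\frac12z_i|\le\beta$, $y\in[0,1]^r$. On its two $x_i$-faces the quadratic term has opposite signs and modulus above $3\Sigma/L$. On its two $y_k$-faces, $y_k^2-\frac12=\pm\frac12$ outweighs the other terms, which total at most $\frac14$. Miranda's theorem gives a solution.

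Now take $\bar s=0$ and $\sigma=(nL)^{-2}$. By Chebyshev's inequality, $\|s\|\le1/(8L)$ with probability at least $0.9$. Outside this cube the density is at most $\sigma^{-n}e^{-n^4L^2/128}\le L^{-n}$. If the binary system is infeasible, (2.3) therefore gives $\mathbb EN\le1$.

Run the supposed method for ten times its bound with $\mathbb EN=1$, generating digits of $s$ on demand. Answer "infeasible" exactly when it returns the empty list. The answer is correct with probability at least $0.8$. The time is polynomial in $m$ times $2^{12m\,a(2r)/r}$. For large $r$ this contradicts the hypothesis. □

## 5. Conclusion

For systems (1.3) satisfying (A1) and (A2), with symmetric coupling of bounded width or with coupling of bounded rank, a slightly random right-hand side removes the exponential dependence on $n$ from the cost per solution. Constraint propagation on a tree reaches a polynomially fine grid. From there, linear enclosures and LP finish the work with a constant mean number of cells per solution.

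The bounds compare mean cost with the mean number of solutions. If a rare set of right-hand sides carries most solutions, $\mathbb EN$ can greatly exceed the typical $N(s)$. A bound in terms of $N(s)$ itself, valid with high probability, is not proved here. The time bounds concern Algorithm A, not the original iteration of [10]. The tables are large and the method has not been implemented, so no practical advantage over existing codes is claimed.

## References

1. Arenas, M., Croquevielle, L. A., Jayaram, R., and Riveros, C.: When Is Approximate Counting for Conjunctive Queries Tractable?, in: *Proc. STOC*, 2021; arXiv:2005.10029.
2. Baharev, A., Domes, F., and Neumaier, A.: A Robust Approach for Finding All Well-Separated Solutions of Sparse Systems of Nonlinear Equations, *Numer. Algorithms* **76** (2017), pp. 163–189.
3. Beier, R. and Vöcking, B.: Typical Properties of Winners and Losers in Discrete Optimization, *SIAM J. Comput.* **35** (2006), pp. 855–881.
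4. Bienstock, D. and Muñoz, G.: LP Formulations for Polynomial Optimization Problems, *SIAM J. Optim.* **28** (2018), pp. 1121–1150; arXiv:1501.00288.
5. Cucker, F., Ergür, A., and Tonelli-Cueto, J.: On the Complexity of the Plantinga–Vegter Algorithm, arXiv:2004.06879.
6. Cucker, F., Krick, T., Malajovich, G., and Wschebor, M.: A Numerical Algorithm for Zero Counting. III: Randomization and Condition, arXiv:1007.1597.
7. Du, K. and Kearfott, R. B.: The Cluster Problem in Multivariate Global Optimization, *J. Global Optim.* **5** (1994), pp. 253–265.
8. Evans, L. and Gariepy, R.: *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.
9. Impagliazzo, R., Paturi, R., and Zane, F.: Which Problems Have Strongly Exponential Complexity?, *J. Comput. System Sci.* **63** (2001), pp. 512–530.
10. Kolev, L.: A New Method for Global Solution of Systems of Non-Linear Equations, *Reliable Computing* **4** (1998), pp. 125–146.
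11. Moore, R.: A Test for Existence of Solutions to Nonlinear Systems, *SIAM J. Numer. Anal.* **14** (1977), pp. 611–615.
12. Oum, S. and Seymour, P.: Approximating Clique-Width and Branch-Width, *J. Combin. Theory B* **96** (2006), pp. 514–528.
13. Schaefer, T.: The Complexity of Satisfiability Problems, in: *Proc. STOC*, 1978, pp. 216–226.
14. Schichl, H. and Neumaier, A.: Exclusion Regions for Systems of Equations, *SIAM J. Numer. Anal.* **42** (2004), pp. 383–408.
15. Shephard, G.: Combinatorial Properties of Associated Zonotopes, *Canad. J. Math.* **26** (1974), pp. 302–321.
16. Spielman, D. and Teng, S.-H.: Smoothed Analysis of Algorithms, *J. ACM* **51** (2004), pp. 385–463.
17. Wechsung, A., Schaber, S., and Barton, P.: The Cluster Problem Revisited, *J. Global Optim.* **58** (2014), pp. 429–438.
18. Wegner, F.: Bounds on the Density of States in Disordered Systems, *Z. Phys. B* **44** (1981), pp. 9–15.
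19. Xu, J. and Yap, C.: Effective Subdivision Algorithm for Isolating Zeros of Real Systems of Equations, with Complexity Analysis, arXiv:1905.03505.
20. Yamamura, K., Kawata, H., and Tokue, A.: Interval Solution of Nonlinear Equations Using Linear Programming, *BIT* **38** (1998), pp. 186–199.
21. Yamamura, K. and Suda, K.: An Efficient and Practical Algorithm for Finding All DC Solutions of Nonlinear Circuits Using GLPK, *IEICE Trans. Fundamentals* **E92-A** (2009), pp. 638–642.
22. Yannakakis, M.: Algorithms for Acyclic Database Schemes, in: *Proc. VLDB*, 1981, pp. 82–94.
23. *Sampling and Counting Equilibria of Nonlinear Dynamical Systems with a Jacobian-Corrected Residual Ensemble*, preprint, arXiv:2612.35382, 2026.
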